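\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\Ralg}{\mathbb{R}_{alg}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\sq}{\operatorname{sq}}

\begin{document}

\begin{frontmatter}

\title{Undecidability of Reachability for Linear Systems\\ with Square-Wave Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study reachability over unbounded time for the linear system $\xi'=A\xi+u$ when the input $u$ is a given finite sum of square waves with real algebraic amplitudes, frequencies and phases. We prove that the problem is undecidable, even if $A$ is one fixed nilpotent Jordan block, the frequencies and phases are fixed, the trajectory is bounded, and the initial set and the unsafe set each contain only one point. For trigonometric-exponential inputs with algebraic data, this point-to-point problem is known to be decidable. Undecidability also holds when the unsafe set is a hyperplane or a closed half-space and, after a clock is added to the state, when it is open and semi-algebraic. The proof stores a solution of a Diophantine equation in the small conjugates of a single Pisot number, and reads these conjugates with periodic splines. These results use no conjecture, but give no explicit dimension. Using the theorem that $\Z$ is Diophantine over $\Q$, from a recent preprint of Bhargava and Burungale, we show that the point-to-point problem is undecidable in dimension six.
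\end{abstract}

\end{frontmatter}

\section{Introduction}

A hybrid system alternates between discrete transitions and continuous evolution, and its safety is a question of reachability. In general this question is undecidable \cite{HKPV}. Much of the work on decision procedures therefore concerns a single continuous mode, above all the linear system
\begin{equation}\label{eq:sys}
\xi'=A\xi+u,
\end{equation}
with state $\xi(t)\in\R^n$, a constant matrix $A$ and a given piecewise continuous input $u$. Let $\phi(x,t)$ be the solution with $\xi(0)=x$, and for an initial set $X$ put
\[
\operatorname{Post}(X)=\{\phi(x,t)\mid x\in X,\ t\ge 0\}.
\]
The reachability problem asks whether $\operatorname{Post}(X)$ meets a given unsafe set $Y$. We write $\Alg$ for the algebraic numbers and $\Ralg$ for the real ones.

Lafferriere, Pappas and Yovine \cite{LPY} gave decision procedures for semi-algebraic $X$ and $Y$ in three families, the last two under a non-resonance condition:
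\begin{enumerate}
\item nilpotent $A$, with polynomial inputs;
\item diagonalizable $A$ with rational eigenvalues, with exponential inputs of rational exponents;
\item diagonalizable $A$ with eigenvalues in $i\Q$, with sinusoidal inputs of rational frequencies.
\end{enumerate}
Gan et al.\ \cite{Gan} enlarged these families. Chen and Ge \cite{CG} allow arbitrary algebraic eigenvalues and trigonometric-exponential polynomial (TEP) inputs. Their procedures treat a bounded time interval and are complete under Schanuel's Conjecture. A TEP input with algebraic data can be absorbed into the matrix. Over unbounded time, the problem for such inputs is therefore decidable when $X$ and $Y$ are algebraic points \cite{Hainry,CYH}. When $X$ is a point and $Y$ is a hyperplane it is the Continuous Skolem Problem \cite{BDJB,COW}, which as far as we know is open.

This line of work proceeds by admitting more and more inputs in (\ref{eq:sys}), and it is natural to ask where it must stop. In this paper we show that over unbounded time it cannot include the simplest discontinuous periodic signals, even for nilpotent $A$.

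Let $\sq$ be the function of period $1$ that equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. A \emph{square-wave sum} is a finite sum $\sum_j b_j\sq(\nu_jt+\varphi_j)$ with $b_j,\nu_j,\varphi_j\in\Ralg$. We apply it to a chain of $n$ integrators,
\begin{equation}\label{eq:chain}
y^{(n)}(t)=\sum_{j}b_j\sq(\nu_jt+\varphi_j),\qquad \xi=(y,y',\dots,y^{(n-1)}).
\end{equation}
This is system (\ref{eq:sys}) with $A$ the nilpotent Jordan block of size $n$. The state is continuous, and the values of the input at its jumps play no role.

\begin{theorem}\label{thm:main}
Let $S\subseteq\N$ be recursively enumerable. There is a family of systems (\ref{eq:chain}), indexed by $a\in\N$, in which $n$, the $\nu_j$ and the $\varphi_j$ are fixed, while the $b_j$ and the coordinates of $\xi(0)$ are polynomials in $a$ over $\Ralg$ of degree at most $2$, with the following property. For every $a$ the trajectory is bounded, $y\ge0$, and the following are equivalent:
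\begin{enumerate}
\item[(i)] $a\in S$;
\item[(ii)] $\xi(t)=0$ for some $t\ge0$;
\item[(iii)] $y(t)=0$ for some $t\ge0$.
\end{enumerate}
In particular, for some fixed $n$ it is undecidable whether (\ref{eq:chain}) reaches the origin from a given algebraic point. The same holds for the hyperplane $y=0$ and the half-space $y\le0$.
\end{theorem}

Theorem \ref{thm:main} uses only classical results, but its proof gives no useful bound on $n$. Hilbert's tenth problem over $\Q$ was recently answered in the negative in the preprint \cite{OpenAI}. In a later preprint, Bhargava and Burungale \cite[Theorem A]{BB} proved that
\begin{equation}\label{eq:BB}
\text{$\Z$ is the projection of the set of rational solutions of a polynomial system over $\Q$.}
\end{equation}
We use (\ref{eq:BB}) only to obtain a small dimension.

\begin{theorem}\label{thm:six}
Given (\ref{eq:BB}), one can take $n=12$ in Theorem \ref{thm:main}. If (iii) and the condition $y\ge0$ are dropped, one can take $n=6$. Thus point-to-point reachability is undecidable for six integrators driven by a square-wave sum.
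\end{theorem}

We also show that it is undecidable whether a polynomial with algebraic coefficients vanishes at the fractional parts of $N\beta_1+\varphi_1,\dots,N\beta_d+\varphi_d$ for some $N\in\N$, where $\beta_i,\varphi_i$ are suitable fixed algebraic numbers (Corollary \ref{cor:torus}).

The earlier undecidability results for linear dynamics that we know of take the unknowns of a Diophantine equation from several independent choices. In \cite{OPSW} these are the times spent in the modes of a switched system. In \cite{FOPSW} they are controls from a non-convex set, in discrete time; for bounded controls in continuous time, \cite{DP} proves hardness results. In \cite{KKOW} they are the times of nine visits to a hyperplane from an unknown initial point. System (\ref{eq:chain}) has no choices. It has one trajectory, and the only unknown is $t$.

Richardson \cite{Rich} and Laczkovich \cite{Lac} proved that the existence of a zero is undecidable for certain elementary functions of one variable. They extract many unknowns from this variable through nonlinear arguments, as in $\sin(t\sin t^k)$. Adamczewski and Konieczny \cite{AK} proved that equality is undecidable for generalised polynomials with algebraic coefficients, which are built with arbitrarily nested products and integer parts. In our setting every phase is linear in $t$ and nothing is nested.

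The description of simultaneous approximations to a basis of a number field by elements with small conjugates is classical; see Peck \cite{Peck} and Dhanda and Haynes \cite{DH}. Chonev, Ouaknine and Worrell \cite{COW} encoded Diophantine approximation problems in the zeros of TEPs. Byszewski and Konieczny \cite{BK} showed that generalised polynomials can recognise recurrence sequences attached to Salem numbers and Pisot units. These works are the closest in method. Our new ingredient is a family of conics, indexed by tuples of integers, whose integral points are moved by the powers of a Salem number until they become Pisot numbers. One such point determines the whole tuple. It corresponds to one close return of a linear flow on a torus, and integrated square waves evaluate polynomials at that return exactly.

Section 2 represents recursively enumerable sets by Pisot numbers. Section 3 shows how square-wave sums evaluate polynomials. Section 4 applies both to reachability, first for an unsafe set containing one point and then for half-spaces and open sets. Section 5 concludes.

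\section{Pisot numbers}

\subsection{Pisot certificates and Salem numbers}

Let $K\subset\R$ be a number field of degree $d$, with ring of integers $\OO_K$ and embeddings $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_d$ into $\CC$. We call $\alpha\in\OO_K$ a \emph{Pisot number} of $K$ if $\alpha>1$ and $|\sigma_j(\alpha)|<1$ for $j\ge2$.

\begin{definition}\label{def:cert}
A \emph{Pisot certificate of degree $n\ge2$} for $S\subseteq\N$ consists of such a field $K$, a residue class $\Lambda=\alpha^*+M\OO_K$ with $\alpha^*\in\OO_K$ and $M$ a positive integer, and finitely many equations
\begin{equation}\label{eq:cert}
Q_i\bigl(a,\sigma_2(\alpha),\dots,\sigma_d(\alpha)\bigr)=0 .
\end{equation}
The $Q_i$ are polynomials over $\Alg$, of degree at most $1$ in $a$ and of total degree at most $n$ in the other variables. For every $a\in\N$ we require:
\begin{enumerate}
\item[1)] if a Pisot number $\alpha\in\Lambda$ satisfies (\ref{eq:cert}), then $a\in S$;
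\item[2)] if $a\in S$, then for every $\varepsilon>0$ some $\alpha\in\Lambda$ satisfies (\ref{eq:cert}), $\alpha>1/\varepsilon$, and $|\sigma_j(\alpha)|<\varepsilon$ for all $j\ge2$.
\end{enumerate}
\end{definition}

The large conjugate $\sigma_1(\alpha)$ is not allowed in (\ref{eq:cert}). It will be the time, which a bounded trajectory cannot record.

The following facts about Salem numbers are well known \cite{Salem}.

\begin{lemma}\label{lem:salem}
Let $L\subset\R$ be a totally real field of degree $\ell\ge2$, with embeddings $\rho_1=\mathrm{id},\dots,\rho_\ell$. There is a unit $\tau>1$ such that $\tau+\tau^{-1}\in L$ and $K=L(\tau)$ is quadratic over $L$, with the following properties. Each $\rho_j$ has two extensions $\sigma_j^{\pm}$ to $K$, with $\sigma_j^\pm(\tau)=\tau_j^{\pm1}$, where $\tau_1=\tau$ and $\tau_2,\dots,\tau_\ell$ are non-real of modulus $1$. Moreover:
\begin{enumerate}
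\item[1)] no non-zero Laurent polynomial vanishes at $(\tau_1^r,\dots,\tau_\ell^r)$ for all $r\in\N$;
\item[2)] as $r$ runs through any infinite arithmetic progression in $\N$, the points $(\tau_2^r,\dots,\tau_\ell^r)$ are dense in the product of $\ell-1$ unit circles.
\end{enumerate}
\end{lemma}

\begin{proof}
Minkowski's theorem gives a non-zero $\eta\in\OO_L$ with $|\rho_j(\eta)|<\frac12$ for $j\ge2$. Its norm is a non-zero integer, so after a change of sign $\eta>2$. Let $\tau$ be the larger root of $X^2-\eta X+1$. For $j\ge 2$ the roots of $X^2-\rho_j(\eta)X+1$ are non-real of modulus $1$. In particular $\tau\notin L$.

Suppose that $\prod_j\tau_j^{e_j}=1$ with $e_j\in\Z$. Fix $i$ and take an automorphism $g$ of $\Alg$ with $g\sigma_i^+=\sigma_1^+$. It permutes the pairs $\{\sigma_j^+,\sigma_j^-\}$, so $|g(\tau_j)|=1$ for $j\ne i$. Hence $\tau^{e_i}=1$ and $e_i=0$. Thus the $\tau_j$ are multiplicatively independent. Now 1) follows from the linear independence of distinct geometric sequences, and 2) from Kronecker's theorem.
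\end{proof}

For such a field, $\sigma_1^+$ is the identity. We write $\bar\alpha$ for the conjugate of $\alpha\in K$ over $L$.

\subsection{Certificates for recursively enumerable sets}

We first put the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat} in a form that tolerates powers of $2$ in denominators. The device with three squares goes back to \cite{Rob}.

\begin{lemma}\label{lem:dprm}
Let $S\subseteq\N$ be recursively enumerable. There is $P\in\Z[m_1,\dots,m_k]$ such that for $a\in\N$ the system $P(m)=0$, $m_1=a$ has a solution in $\Z^k$ if $a\in S$, and has no solution in $\Z[\frac12]^k$ if $a\notin S$.
\end{lemma}

\begin{proof}
By \cite{Mat} there is $P_0$ such that $P_0(m)=0$, $m_1=a$ is solvable in integers exactly when $a\in S$. For each of its unknowns $m_i$, add an equation saying that $7m_i^2+2$ is a sum of the squares of three new unknowns. If $m_i\in\Z$, then $7m_i^2+2$ is $2$ modulo $4$ or $1$ modulo $8$, so it is a sum of three integer squares. If $m_i$ has denominator $2^e$ with $e\ge1$, then $4^e(7m_i^2+2)\equiv7\pmod 8$, so $7m_i^2+2$ is not a sum of three rational squares. Let $P$ be the sum of the squares of all these equations.
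\end{proof}

Fix $P$ and $k$, and let $\ell\ge3k+7$ be a power of $2$. Put $\lambda=2\cos(\pi/2\ell)$ and $L=\Q(\lambda)$. This field is totally real of degree $\ell$, and $\lambda$ is the largest of its conjugates $\lambda_j=\rho_j(\lambda)$. Take $\tau$ and $K$ from Lemma \ref{lem:salem}.

Let $f$ be the minimal polynomial of $\lambda$. Division gives
\[
\frac{f(X)}{X-\lambda}=\sum_{i=0}^{\ell-1}h_i(\lambda)X^{\ell-1-i},
\]
where $h_i\in\Z[X]$ is monic of degree $i$. For parameters $w=(w_0,w_1)$ and $p=(p_1,\dots,p_k)$ define
\begin{equation}\label{eq:zxs}
z=w_0-\lambda w_1,\qquad
x=\sum_{i=0}^{\ell-1}w_0^{\ell-1-i}w_1^{i}\,h_i(\lambda)+\sum_{i=1}^{k}p_ih_i(\lambda),\qquad
s=(\tau-\tau^{-1})z^{2\ell-3}.
\end{equation}
These are polynomials in $(w,p)$ over $\OO_K$. Let $z_j,x_j,s_j$ be obtained by applying $\sigma_j^+$ to their coefficients. With $\Pi(X)=\sum_{i=1}^kp_ih_i(X)$ we have
\begin{equation}\label{eq:xj}
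x_j=\prod_{i\ne j}z_i+\Pi(\lambda_j).
\end{equation}
For $(w,p)\in\Z^{k+2}$ and $r\in\N$ put
\[
\alpha(w,p,r)=s+(x-s)\tau^r\in\OO_K .
\]
Since $\bar x=x$ and $\bar s=-s$, the conjugates of $\alpha=\alpha(w,p,r)$ are
\begin{equation}\label{eq:conj}
\sigma_j^\pm(\alpha)=\pm s_j+(x_j\mp s_j)\tau_j^{\pm r}.
\end{equation}
Also $(\alpha-s)(\bar\alpha+s)=x^2-s^2$, so $\alpha$ lies on the conic
\begin{equation}\label{eq:conic}
\alpha\bar\alpha+s(\alpha-\bar\alpha)=x^2 .
\end{equation}

The exponent $2\ell-3$ has two roles. It is less than the degree of $x^2$ in $w$, which makes (\ref{eq:conic}) control denominators. It is also large enough for $s_j$ to dominate $x_j^2$, for $j\ge2$, when $w_0/w_1$ is a good approximation to $\lambda$. The next two lemmas make this precise.

\begin{lemma}\label{lem:integral}
If $\alpha\in\OO_K$ and $(w,p)\in\Q^{k+2}$ satisfy (\ref{eq:conic}), then $p\in\Z[\frac12]^k$.
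\end{lemma}

\begin{proof}
Let $q$ be an odd prime and extend the $q$-adic absolute value to $\Alg$. Each difference $\lambda_i-\lambda_j$ with $i\ne j$ has the form $\zeta^{-b}(\zeta^{b+c}-1)(\zeta^{b-c}-1)$, where $\zeta$ is a root of unity whose order is a power of $2$. It is therefore a $q$-adic unit. The determinant of $(h_i(\lambda_j))$ is the Vandermonde determinant, so it is a $q$-adic unit too. Hence the coordinates of $x$ in the basis $h_0(\lambda),\dots,h_{\ell-1}(\lambda)$ have absolute value at most $\max_j|x_j|_q$.

Put $B=\max(1,|w_0|_q,|w_1|_q)$. Applying $\sigma_j^+$ to (\ref{eq:conic}) gives $|x_j|_q^2\le B^{2\ell-3}$ for every $j$. The first and last coordinates of $x$ are $w_0^{\ell-1}$ and $w_1^{\ell-1}$. Thus $B^{2\ell-2}\le B^{2\ell-3}$, so $B=1$. All coordinates of $x$ are then $q$-integral, and by (\ref{eq:zxs}) so are the $p_i$.
\end{proof}

\begin{lemma}\label{lem:small}
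Let $\alpha^*=\alpha(w^*,p^*,r^*)$, let $M$ be a positive integer, and let $p\in\Z^k$ with $p\equiv p^*\pmod M$. For every $\varepsilon>0$ there are $w\in\Z^2$ and $r\in\N$ such that $\alpha=\alpha(w,p,r)$ lies in $\alpha^*+M\OO_K$, exceeds $1/\varepsilon$, and has all its other conjugates of modulus less than $\varepsilon$.
\end{lemma}

\begin{proof}
The congruence holds whenever $w\equiv w^*\pmod M$ and $r\equiv r^*$ modulo the order of $\tau$ in $(\OO_K/M\OO_K)^\times$.

For any real $\beta$ there are integers $q,q'$ with $q$ arbitrarily large and $|q\lambda-q'-\beta|<3/q$ \cite[Theorem 440]{HW}. Take $\beta=(w_0^*-\lambda w_1^*)/M$ and $w=w^*+M(q',q)$. As $q\to\infty$, we have $z_1=O(1/q)$, while for $j\ge2$ the number $z_j$ is positive and of order $q$. By (\ref{eq:zxs}) and (\ref{eq:xj}),
\[
x_1\to+\infty,\qquad s_1\to0,\qquad x_j=O(q^{\ell-3}),\qquad |s_j|\asymp q^{2\ell-3}\quad(j\ge2).
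\]
For $j\ge2$, $x_j$ is real and $s_j$ is purely imaginary. The circle $C_j$ with centre $s_j$ and radius $|x_j-s_j|$ therefore has distance
\[
\sqrt{x_j^2+|s_j|^2}-|s_j|\le x_j^2/|s_j|=O(q^{-3})
\]
from the origin. Fix $q$ so large that these distances and $|s_1|$ are less than $\varepsilon$, and $x_1>s_1$.

Now let $r\to\infty$ in its progression. By (\ref{eq:conj}), $\alpha\to+\infty$ and $\sigma_1^-(\alpha)\to-s_1$. By Lemma \ref{lem:salem}, the points $(\sigma_j^+(\alpha))_{j\ge2}$ are dense in $C_2\times\dots\times C_\ell$ along every tail of the progression. Finally, $\sigma_j^-(\alpha)$ is the complex conjugate of $\sigma_j^+(\alpha)$ for $j\ge 2$. So a suitable $r$ exists.
\end{proof}

We next recover the parameters from the conjugates, even when two conjugates are withheld.

\begin{lemma}\label{lem:recover}
Let $w_0,w_1,p_1,\dots,p_k,v_1,\dots,v_\ell\in\CC$ be algebraically independent, and put
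\[
X_j^\pm=\pm s_j+(x_j\mp s_j)v_j^{\pm1}.
\]
Let $F$ be the field generated over $\Alg$ by all the $X_j^\pm$ except $X_1^+$ and $X_2^+$. Then $F$ contains all the $w_i$, $p_i$ and $v_j$.
\end{lemma}

\begin{proof}
The fixed field of $\operatorname{Aut}(\CC/F)$ is $F$. So take an automorphism of $\CC$ over $F$, and denote images under it by primes. For $j\ge3$ the identity $X_j^+X_j^-+s_j(X_j^+-X_j^-)=x_j^2$ and its image give
\begin{equation}\label{eq:diff}
(s_j-s_j')(X_j^+-X_j^-)=x_j^2-x_j'^2 .
\end{equation}
If $s_j\neq s_j'$, then (\ref{eq:diff}) and $x_j\ne s_j$ show that $v_j$ is algebraic over $\Alg(w,p,w',p')$. This field has transcendence degree at most $k+2$ over $\Alg(w,p)$, so there are at most $k+2$ such $j$. The set $J=\{j\ge3\mid s_j=s_j'\}$ thus has at least $\ell-k-4\ge2k+3$ elements. For $j\in J$ we have
\[
z_j'=\zeta_jz_j,\qquad \zeta_j^{2\ell-3}=1,\qquad x_j'=\pm x_j .
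\]

The linear forms $z_j$ in $w_0,w_1$ are pairwise independent. Any three of them satisfy a linear relation over $\Alg$ which is unique up to a scalar and has no zero coefficient. For three indices in $J$, applying the automorphism gives the same relation for the forms $\zeta_jz_j$. By uniqueness the three $\zeta_j$ are equal. So all $\zeta_j$ with $j\in J$ equal one number $\zeta$, and $w'=\zeta w$.

There is a sign $\epsilon$ with $x_j'=\epsilon x_j$ for at least $k+2$ indices $j\in J$. By (\ref{eq:xj}), each of the corresponding $\lambda_j$ is a root of
\[
(\zeta^{\ell-1}-\epsilon)\prod_{i=1}^{\ell}z_i+(w_0-Xw_1)\sum_{i=1}^k(p_i'-\epsilon p_i)h_i(X).
\]
This polynomial has degree at most $k+1$, so it is zero. Setting $X=w_0/w_1$ gives $\zeta^{\ell-1}=\epsilon$, and then $p'=\epsilon p$. From $\zeta^{2\ell-2}=\zeta^{2\ell-3}=1$ we get $\zeta=\epsilon=1$. Hence $(w',p')=(w,p)$. Since every $X_j^-$ is fixed and $x_j+s_j\neq0$, also $v_j'=v_j$ for all $j$.
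\end{proof}

\begin{theorem}\label{thm:cert}
Every recursively enumerable set $S\subseteq\N$ has a Pisot certificate. It can be chosen so that condition 1) of Definition \ref{def:cert} holds for all $\alpha\in\Lambda$, whether or not they are Pisot numbers.
\end{theorem}

\begin{proof}
We regard a polynomial over $\Alg$ in the conjugates of $\alpha\in K$ also as a polynomial over $\Alg$ in the coordinates of $\alpha$ in an integral basis, and conversely.

\emph{Recovering the parameters.} By Lemma \ref{lem:recover}, each of $X_1^+$, $w_i$, $p_i$ is a quotient of polynomials over $\Alg$ in the $X_j^\pm$ other than $X_1^+,X_2^+$. Choose a common denominator $\Delta$. After multiplication by $\Delta$ these are identities of Laurent polynomials in $(w,p,v)$, so they may be specialised. We obtain polynomials $\Delta,U_0$ and a vector of polynomials $U$, none of which involves $\sigma_1^+(\alpha)$ or $\sigma_2^+(\alpha)$, such that every $\alpha=\alpha(w,p,r)$ satisfies
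\begin{equation}\label{eq:T1}
\Delta(\alpha)\,\alpha=U_0(\alpha)
\end{equation}
and $\Delta(\alpha)\cdot(w,p)=U(\alpha)$. As a Laurent polynomial in $(w,p,v)$, $\Delta$ is not zero. By Lemma \ref{lem:salem} there is therefore $\alpha^*=\alpha(w^*,p^*,r^*)$ with $\Delta(\alpha^*)\ne0$.

Write $\Delta$ and $U$ in the coordinates of $\alpha$, and expand their coefficients in a $\Q$-basis of a number field containing them. The coordinates of $\alpha$ and the numbers $w_i,p_i$ are rational, so the identity for $U$ splits into its components. Choose a component in which $\Delta$ does not vanish at $\alpha^*$. This gives a polynomial $D$ and a vector of polynomials $V$, with rational coefficients, such that $D(\alpha^*)\ne0$ and
\begin{equation}\label{eq:DV}
D(\alpha)\cdot(w,p)=V(\alpha)\qquad\text{for every }\alpha=\alpha(w,p,r).
\end{equation}

\emph{The residue class.} After scaling, $\Delta D$ has algebraic integer coefficients as a polynomial in the coordinates. Let $M$ be a power of $2$ such that $\Delta(\alpha^*)D(\alpha^*)/M$ is not an algebraic integer, and put $\Lambda=\alpha^*+M\OO_K$. The values of $\Delta D$ on $\Lambda$ are congruent modulo $M$. Hence neither $\Delta$ nor $D$ vanishes on $\Lambda$.

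\emph{The equations.} For $\alpha\in\Lambda$ define rational vectors $(w,p)=V(\alpha)/D(\alpha)$ and $m=(p-p^*)/M$. Impose on $\alpha$ the equations (\ref{eq:T1}) and (\ref{eq:conic}), together with
\begin{equation}\label{eq:payload}
P(m)=0,\qquad m_1=a .
\end{equation}
If they hold, then $m\in\Z[\frac12]^k$ by Lemma \ref{lem:integral}, so $a\in S$ by Lemma \ref{lem:dprm}. Conversely, if $a\in S$, take an integer solution $m$ of (\ref{eq:payload}) and apply Lemma \ref{lem:small} with $p=p^*+Mm$. By (\ref{eq:DV}), the resulting $\alpha\in\Lambda$ satisfies all the equations, and its conjugates have the required sizes.

\emph{Removing the large conjugate.} Multiplied by powers of $D$, the equations (\ref{eq:conic}) and (\ref{eq:payload}) become polynomial equations in the conjugates of $\alpha$, of degree at most $1$ in $a$. In them, replace $\sigma_1^+(\alpha)$ by $U_0(\alpha)/\Delta(\alpha)$ and clear denominators. In the presence of (\ref{eq:T1}) this does not change the solutions in $\Lambda$. Equation (\ref{eq:T1}) itself does not involve $\sigma_2^+(\alpha)$. Apply to it an automorphism $g$ of $\Alg$ with $g\sigma_2^+=\sigma_1^+$. For $\alpha\in K$ the new equation is equivalent to the old one, and it does not involve $\sigma_1^+(\alpha)$. All equations now have the form (\ref{eq:cert}).
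\end{proof}

\subsection{Certificates of degree six}

When rational unknowns suffice, conics through the origin can be used, and the parameters are recovered by an explicit formula. In the setting of Lemma \ref{lem:salem}, for $0\ne s\in L$ and $r\ge1$,
\begin{equation}\label{eq:pencil}
\alpha=s(1-\tau^r)\quad\text{satisfies}\quad \frac{\alpha\bar\alpha}{\alpha+\bar\alpha}=s,
\end{equation}
because $(1-\tau^r)(1-\tau^{-r})=2-\tau^r-\tau^{-r}$.

\begin{example}
Let $L=\Q(\sqrt2)$, $\tau+\tau^{-1}=1+\sqrt2$ and $s=-1+\frac12\sqrt2$. Since $\tau^3\equiv1\pmod{\sqrt2}$, the number $\alpha=s(1-\tau^{21})$ is an algebraic integer, although $s$ is not. Its other conjugates have moduli about $0.29$, $0.56$ and $0.56$. So $\alpha$ is a Pisot number, and (\ref{eq:pencil}) recovers from it the rational pair $(-1,\frac12)$.
\end{example}

\begin{theorem}\label{thm:cert6}
Given (\ref{eq:BB}), every recursively enumerable set $S\subseteq\N$ has a Pisot certificate of degree $6$.
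\end{theorem}

\begin{proof}
By (\ref{eq:BB}) and \cite{Mat}, there is a polynomial system over $\Q$ that has a rational solution with $m_1=a$ exactly when $a\in S$. With further unknowns we may assume that each equation is either affine in at most three unknowns, or of the form $m_im_j=1$ with $i\ne j$. Indeed, products reduce to squares. For $m\ne0,-1$ the square is determined by $1/m-1/(m+1)=1/(m^2+m)$. An arbitrary $m$ can be written as $b+c$ with $b,c,b-c\notin\{0,-1\}$, and then $m^2=2b^2+2c^2-(b-c)^2$. Let the unknowns be $m_1,\dots,m_k$, with $k\ge3$.

Take distinct primes $q_1,\dots,q_k$ and let $L=\Q(\sqrt{q_1},\dots,\sqrt{q_k})$. Let $g_i$ be the automorphism that changes the sign of $\sqrt{q_i}$ only. Take $K$ from Lemma \ref{lem:salem}, and let $\Lambda=\OO_K$. For a Pisot number $\alpha$ of $K$ we have $T=\alpha+\bar\alpha>0$, so $s=\alpha\bar\alpha/T\in L$ is defined. Impose the equations
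\[
s-g_is-g_js+g_ig_js=0\qquad(i<j).
\]
They say exactly that $s=m_0+\sum_im_i\sqrt{q_i}$ with $m_0,\dots,m_k\in\Q$, and then $m_i=(s-g_is)/(2\sqrt{q_i})$. Impose on these expressions the given system and $m_1=a$.

Each equation involves at most four conjugates of $s$. Each conjugate of $s$ has the form $X^+X^-/(X^++X^-)$, where $X^\pm=\sigma_j^\pm(\alpha)$ for some $j$. After clearing denominators, the affine equations have degree at most $5$ in the conjugates of $\alpha$. An equation $m_im_j=1$ reads $(s-g_is)(s-g_js)=4\sqrt{q_iq_j}$. Multiplied by $T^2\,g_i(T)\,g_j(T)$, it has degree $6$. As $L$ has more than four automorphisms, we can apply one of them to each equation so that all the conjugates of $s$ in it come from non-identity automorphisms. The equations then have the form (\ref{eq:cert}), and condition 1) holds.

For condition 2), take a rational solution and choose $m_0\in\Q$ so that $s=m_0+\sum_im_i\sqrt{q_i}$ lies in $(-\varepsilon,0)$. Let $D$ be a positive integer with $Ds\in\OO_L$, and let $r$ run through the positive multiples of the order of $\tau$ modulo $D$. Then $\alpha=s(1-\tau^r)$ lies in $\OO_K$ and satisfies the equations, by (\ref{eq:pencil}). We have $\alpha\to+\infty$ and $|\bar\alpha|<\varepsilon$. By Lemma \ref{lem:salem} there are arbitrarily large $r$ for which $\tau_2^r,\dots,\tau_\ell^r$ are as close to $1$ as we wish. For these $r$ the remaining conjugates have modulus less than $\varepsilon$.
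\end{proof}

\section{Spline substitution}

The Taylor substitution of \cite{CG} bounds the solution of a linear system by polynomials. Here we go in the other direction, and replace a polynomial by a periodic function that agrees with it exactly near the origin and that system (\ref{eq:chain}) can generate. Throughout, $n\ge2$ and $\|\cdot\|$ is the maximum norm.

\begin{definition}
Let $\mathcal S_n$ be the space of functions of period $1$ and class $C^{n-1}$ which, for some $e\in\N$, are polynomials over $\Ralg$ of degree at most $n$ on every interval $[i2^{-e},(i+1)2^{-e}]$, $i\in\Z$. A \emph{spline sum of degree $n$} on $\R^d$ is a finite sum
\[
F(\theta)=\sum_\mu f_\mu(\mu\cdot\theta),\qquad \mu\in\Z^d\setminus\{0\},\quad f_\mu\in\mathcal S_n .
\]
\end{definition}

A spline sum is continuous and $\Z^d$-periodic, hence bounded.

\begin{lemma}\label{lem:generate}
Let $F$ be a spline sum of degree $n$ and let $\omega,\varphi\in\Ralg^d$. Then $y(t)=F(t\omega+\varphi)$ solves a system (\ref{eq:chain}), with $\xi(0)\in\Ralg^n$ and with $\xi$ bounded.
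\end{lemma}

\begin{proof}
The statements about $\xi$ are clear. By the chain rule it remains to write $g=f^{(n)}$ as a square-wave sum for $f\in\mathcal S_n$. The function $g$ is a step function of period $1$ and mean zero, with algebraic values and with jumps only in $2^{-e}\Z$. We use induction on $e$ for all such functions. If $e=0$, then $g=0$.

For $e\ge1$ write $g=g_++g_-$, where $g_\pm(x)=\frac12\bigl(g(x)\pm g(x+\frac12)\bigr)$. We have $g_+(x)=\tilde g(2x)$, and the induction hypothesis applies to $\tilde g$. For each jump of $g_-$ at a point $c\in[0,\frac12)$, of size $b$ say, subtract $\frac b2\sq(x-c)$ from $g_-$. The remainder changes sign under $x\mapsto x+\frac12$ and has no jump in $[0,\frac12)$. So it is constant, and hence zero.
\end{proof}

\begin{lemma}\label{lem:splines}
1) Every polynomial over $\Ralg$ of degree at most $n$ agrees on $[-\frac14,\frac14]$ with a member of $\mathcal S_n$.

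2) For every dyadic rational $\delta\in(0,\frac14)$ there is $\psi\in\mathcal S_n$, with rational coefficients, that is zero on $[-\delta,\delta]$ and positive on $(\delta,1-\delta)$.
\end{lemma}

\begin{proof}
Choose $h=2^{-e}$ with $(n+1)h<\frac14$ and, for 2), with $\delta\in h\Z$. We use the B-splines of degree $n$ with knots $h\Z$ \cite{deBoor}. They are of class $C^{n-1}$ and have rational coefficients. The $i$-th is positive on $(ih,(i+n+1)h)$ and zero elsewhere. Every polynomial of degree at most $n$ is a locally finite linear combination of them, over the field of its coefficients.

For 1), keep in this combination the B-splines whose support meets $[-\frac14,\frac14]$. The result is supported in $(-\frac12,\frac12)$, and we extend it periodically. For 2), add all the B-splines supported in $[\delta,1-\delta]$ and extend periodically.
\end{proof}

\begin{algorithm}[H]
\caption{Spline substitution}
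\LinesNumbered
\KwIn{A polynomial $G\in\Ralg[\theta_1,\dots,\theta_d]$ of degree at most $n$}
\KwOut{A spline sum $F$ of degree $n$}
Rewrite each non-constant monomial of $G$ by the identity
$\theta_{i_1}\cdots\theta_{i_r}=\frac1{r!}\sum_{\emptyset\ne I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}\bigl(\sum_{j\in I}\theta_{i_j}\bigr)^r$\;
Collect terms to get $G(\theta)=\sum_\mu G_\mu(\mu\cdot\theta)$ with univariate $G_\mu$, putting the constant term into $G_{(1,0,\dots,0)}$\;
For each $\mu$, take $f_\mu\in\mathcal S_n$ equal to $G_\mu$ on $[-\frac14,\frac14]$\;
\Return $F(\theta)=\sum_\mu f_\mu(\mu\cdot\theta)$\;
\end{algorithm}

\begin{theorem}\label{thm:subst}
The output of Algorithm 1 satisfies $F(\theta)=G(\theta)$ whenever $\|\theta\|\le1/(4n)$.
\end{theorem}

\begin{proof}
Step 1 is the polarization identity, and step 3 is possible by Lemma \ref{lem:splines}. Every $\mu$ that occurs has non-negative entries with sum at most $n$. So $|\mu\cdot\theta|\le\frac14$, and $f_\mu(\mu\cdot\theta)=G_\mu(\mu\cdot\theta)$.
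\end{proof}

\begin{example}
Let $f\in\mathcal S_2$ equal $x^2$ on $[-\frac14,\frac14]$ and $\frac18-(x-\frac12)^2$ on $[\frac14,\frac34]$. Then $f''(x)=2\sq(x+\frac14)$. We have
\[
(\sqrt2\,\theta_1-\theta_2)^2=(2+\sqrt2)\theta_1^2+(1+\sqrt2)\theta_2^2-\sqrt2(\theta_1+\theta_2)^2 .
\]
Substituting $f$ for the squares and putting $\theta=(t,\sqrt2\,t)$ gives
\[
y(t)=(2+\sqrt2)f(t)+(1+\sqrt2)f(\sqrt2\,t)-\sqrt2\,f\bigl((1+\sqrt2)t\bigr),
\]
the position of a mass driven by three square waves. While $(t,\sqrt2\,t)$ is within $\frac18$ of an integer point $(m_1,m_2)$, the mass is at rest at the position $(m_2-\sqrt2\,m_1)^2$. It thus displays a polynomial in the small conjugate of $m_2+\sqrt2\,m_1$.
\end{example}

\section{Reachability analysis of linear systems}

Fix a Pisot certificate of degree $n$ for a set $S$. We first turn it into a statement about a linear flow on a torus.

Let $e_1,\dots,e_d$ be a $\Z$-basis of $M\OO_K$, and let $c\in\Q^d$ be the coordinate vector of $\alpha^*$ in this basis. Let $\omega_1,\dots,\omega_d\in K$ be the dual basis for the trace form. The linear forms
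\[
H_j(\theta)=\sum_{i=1}^d\sigma_j(e_i)\theta_i\qquad(1\le j\le d)
\]
are independent. Duality gives $H_1(\omega)=1$ and $H_j(\omega)=0$ for $j\ge2$. Put
\[
\Theta(t)=(t+2)\omega-c .
\]
For $m\in\Z^d$, the element $\alpha=\alpha^*+\sum_im_ie_i$ of $\Lambda$ and the vector $\theta=\Theta(t)-m$ are related by
\begin{equation}\label{eq:dict}
\alpha=t+2-H_1(\theta),\qquad \sigma_j(\alpha)=-H_j(\theta)\quad(j\ge2).
\end{equation}
Let $R_1,\dots,R_\nu\in\Ralg[a,\theta]$ be the real and imaginary parts of the polynomials
\[
Q_i\bigl(a,-H_2(\theta),\dots,-H_d(\theta)\bigr).
\]
They have degree at most $1$ in $a$ and at most $n$ in $\theta$. They do not change when a multiple of $\omega$ is added to $\theta$, so
\begin{equation}\label{eq:inv}
R_i(a,\Theta(t)-m)=R_i(a,-c-m)\qquad\text{for all }t .
\end{equation}
Let $E\subset\R$ be a number field containing $K$ and the coefficients of the $R_i$.

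Choose a dyadic rational $\delta>0$ such that $2\delta\le1/(8n)$, and such that $|H_j(\theta)|<1$ for all $j$ whenever $\|\theta\|\le2\delta$. Call $t$ a \emph{return} if $\|\Theta(t)-m\|<2\delta$ for some $m\in\Z^d$. This $m$ is unique, and we write $\theta(t)=\Theta(t)-m$.

\begin{lemma}\label{lem:return}
Let $a\in\N$.

1) If $t\ge0$ is a return and $R_i(a,\theta(t))=0$ for all $i$, then $a\in S$.

2) If $a\in S$, there is an open interval of returns $t>0$ on which $\|\theta(t)\|<\delta$ and $R_i(a,\theta(t))=0$ for all $i$.
\end{lemma}

\begin{proof}
1) By (\ref{eq:dict}) and the choice of $\delta$, the corresponding $\alpha\in\Lambda$ is a Pisot number satisfying (\ref{eq:cert}).

2) Take $\alpha$ from condition 2) of Definition \ref{def:cert}, with its vector $m$, and let $t=\alpha-2$. By (\ref{eq:dict}), $\theta=\Theta(t)-m$ satisfies $|H_j(\theta)|<\varepsilon$ for all $j$. For small $\varepsilon$ we get $t>0$ and $\|\theta\|<\delta$. These inequalities persist near $t$, and by (\ref{eq:inv}) so do the equations.
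\end{proof}

With $\psi$ from Lemma \ref{lem:splines}, of degree $n$ in Section 4.1 and of degree $2n$ in Section 4.2, put
\[
\Psi(\theta)=\psi(\theta_1)+\dots+\psi(\theta_d).
\]
This spline sum is non-negative and vanishes for $\|\theta\|\le\delta$. There is $\kappa>0$ such that $\Psi(\Theta(t))\ge\kappa$ whenever $t$ is not a return.

\subsection{The unsafe set containing only one point}

\begin{theorem}\label{thm:point}
Suppose that $S$ has a Pisot certificate of degree $n$. There is a family of systems (\ref{eq:chain}) of dimension $n$, with fixed frequencies and phases, and with amplitudes and initial point affine in $a$ over $\Ralg$, such that for every $a\in\N$ the trajectory is bounded and reaches the origin if and only if $a\in S$.
\end{theorem}

\begin{proof}
Choose $\gamma_1,\dots,\gamma_\nu\in\Ralg$ such that $1,\gamma_1,\dots,\gamma_\nu$ are linearly independent over $E$. Write $\sum_i\gamma_iR_i=G_0(\theta)+aG_1(\theta)$, and let $F_0,F_1$ be the spline sums of degree $n$ that Algorithm 1 gives for $G_0,G_1$. Take an integer $C$ with $C\kappa>\sup|F_0|+\sup|F_1|$, and put
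\[
y(t)=\bigl(F_0+aF_1+C(1+a)\Psi\bigr)(\Theta(t)).
\]
By Lemma \ref{lem:generate} this defines a family of the stated form, with bounded trajectories. If $t$ is not a return, then $y(t)>0$. At a return, Theorem \ref{thm:subst} gives
\begin{equation}\label{eq:yreturn}
y(t)=\sum_i\gamma_iR_i(a,\theta(t))+C(1+a)h(t),\qquad\text{where } h(t)=\Psi(\Theta(t)).
\end{equation}

If $a\in S$, then $y$ vanishes on the interval given by Lemma \ref{lem:return}, so $\xi=0$ there.

Conversely, suppose that $\xi(t_0)=0$ with $t_0\ge0$. Then $t_0$ is a return. By (\ref{eq:inv}), each $R_i(a,\theta(t))$ is constant near $t_0$ and its value lies in $E$. So (\ref{eq:yreturn}) gives $h'(t_0)=\dots=h^{(n-1)}(t_0)=0$. The function $\psi$ has rational coefficients and $\Theta$ has coefficients in $K$. Hence on some interval $[t_0,t_1]$ with $t_1>t_0$, the function $h$ is a polynomial over $K$ of degree at most $n$. It must have the form $h(t_0)+b(t-t_0)^n$. If $b=0$, then $h(t_0)\in K$. If $b\ne0$, the two leading coefficients show that $b$ and $t_0$ lie in $K$, because $n\ge2$, and again $h(t_0)\in K$.

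Now (\ref{eq:yreturn}) at $t_0$ is a linear relation over $E$ among $1,\gamma_1,\dots,\gamma_\nu$. So every $R_i(a,\theta(t_0))$ is zero, and $a\in S$ by Lemma \ref{lem:return}.
\end{proof}

\subsection{Half-spaces and open semi-algebraic unsafe sets}

\begin{theorem}\label{thm:half}
If $S$ has a Pisot certificate of degree $n$, then there is a family of systems of dimension $2n$ with the properties stated for $S$ in Theorem \ref{thm:main}.
\end{theorem}

\begin{proof}
Put
\begin{equation}\label{eq:G}
G(a,\theta)=\sum_iR_i(a,\theta)^2=G_0(\theta)+aG_1(\theta)+a^2G_2(\theta).
\end{equation}
Let $F_0,F_1,F_2$ be the spline sums of degree $2n$ that Algorithm 1 gives for $G_0,G_1,G_2$. Take an integer $C$ with $C\kappa\ge1+\sup|F_i|$ for $i=0,1,2$, and put
\begin{equation}\label{eq:three}
y_i(t)=(F_i+C\Psi)(\Theta(t)),\qquad y=y_0+ay_1+a^2y_2 .
\end{equation}
By Lemma \ref{lem:generate} this is a family of the required form, with bounded trajectories. If $t$ is not a return, then $y(t)\ge1$. At a return we have $\|\theta(t)\|\le1/(8n)$, so Theorem \ref{thm:subst} gives
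\[
y(t)=G(a,\theta(t))+C(1+a+a^2)\Psi(\theta(t)).
\]
Both terms are non-negative. Thus $y\ge0$, and (iii) implies (i) by the first part of Lemma \ref{lem:return}. By the second part, (i) makes $y$ vanish on an interval, which gives (ii). Clearly (ii) implies (iii).
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:six}]
The family in Theorem \ref{thm:main} is given by Theorems \ref{thm:cert} and \ref{thm:half}. The families in Theorem \ref{thm:six} are given by Theorem \ref{thm:cert6}, together with Theorem \ref{thm:half} for dimension $12$ and Theorem \ref{thm:point} for dimension $6$. Each family is described by finitely many algebraic numbers that depend only on $S$, so its $a$-th member is computable from $a$. Taking $S$ non-recursive proves undecidability.
\end{proof}

The parameter $a$ can be moved entirely into the unsafe set.

\begin{corollary}
There is one system (\ref{eq:sys}), with a nilpotent integer matrix, a vector of square-wave sums as input, one algebraic initial point and a bounded trajectory, for which it is undecidable whether a given closed half-space with integer coefficients is reached.
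\end{corollary}

\begin{proof}
For a non-recursive $S$, run the three chains with outputs $y_0,y_1,y_2$ of (\ref{eq:three}) side by side. The half-space $y_0+ay_1+a^2y_2\le0$ is reached exactly when $a\in S$.
\end{proof}

So far the unsafe sets have been closed. With one more state variable, a strict inequality suffices.

\begin{corollary}
Add to the family of Theorem \ref{thm:half} a clock $\eta$, with $\eta'=1$ and $\eta(0)=a+2$. There is an integer $N$, independent of $a$, such that the open semi-algebraic set $\{\eta^Ny<1\}$ is reached if and only if $a\in S$. Hence reachability of one fixed open semi-algebraic set is undecidable for linear systems with square-wave inputs.
\end{corollary}

\begin{proof}
The constant input $1$ is a square wave of frequency zero. If $a\in S$, then $y$ has a zero, and the set is reached.

Suppose that $a\notin S$. If $t\ge0$ is not a return, then $y(t)\ge1$ and $\eta(t)\ge2$. At a return $t\ge0$, Lemma \ref{lem:return} and (\ref{eq:inv}) give $y(t)\ge G(a,-c-m)>0$, where $\|m\|=O(t+1)$. The number $G(a,-c-m)$ lies in $E$. It has a denominator independent of $a$ and $m$, and all its conjugates are $O(\eta(t)^{2n+2})$, uniformly in $a$ and $t$. The norm of a non-zero algebraic integer has modulus at least $1$, and $\eta(t)\ge2$. Hence $G(a,-c-m)\ge\eta(t)^{-N}$ for some fixed $N\ge1$, and the set is not reached.
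\end{proof}

Finally we state the underlying arithmetic result without differential equations. Here $\{x\}$ is the fractional part of $x$.

\begin{corollary}\label{cor:torus}
For every recursively enumerable $S\subseteq\N$ there are $\beta,\varphi\in\Ralg^d$ and a polynomial $W$ over $\Ralg$ such that, for $a\in\N$,
\[
a\in S\iff \exists N\in\N:\ W\bigl(a,\{N\beta_1+\varphi_1\},\dots,\{N\beta_d+\varphi_d\}\bigr)=0 .
\]
\end{corollary}

\begin{proof}
Use the certificate of Theorem \ref{thm:cert}, and change the sign of $e_1$ if necessary so that $\omega_1>0$. Let $\mathbf h=(\frac12,\dots,\frac12)$. With $G$ as in (\ref{eq:G}), put
\[
\beta=\omega/\omega_1,\qquad \varphi=c_1\beta-c+\mathbf h,\qquad W(a,X)=G(a,X-\mathbf h).
\]
If $t_N$ is the real number with $\Theta_1(t_N)=N$, then $N\beta+\varphi=\Theta(t_N)+\mathbf h$. The equation therefore says that $G(a,\Theta(t_N)-m)=0$, where $m$ is the integer vector with $\Theta(t_N)-m\in[-\frac12,\frac12)^d$. By (\ref{eq:dict}) it gives a solution $\alpha\in\Lambda$ of (\ref{eq:cert}), and so $a\in S$ by Theorem \ref{thm:cert}.

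Conversely, let $a\in S$. The proof of Lemma \ref{lem:return} gives $t$ and $m$ with $t$ arbitrarily large, $\theta=\Theta(t)-m$ arbitrarily small, and $G(a,\theta)=0$. Then $N=m_1$ is positive, and $\Theta(t_N)-m=\theta-\theta_1\beta$ is also small. By (\ref{eq:inv}), this $N$ solves the equation.
\end{proof}

\section{Conclusion}

We have shown that reachability over unbounded time is undecidable for the linear system $\xi'=A\xi+u$ with a fixed nilpotent matrix and a finite sum of square waves with algebraic data as input. This holds from a single initial point, to a single point, a hyperplane or a closed half-space. Given the theorem of \cite{BB}, dimension six suffices for a point and dimension twelve for a hyperplane or a half-space. We do not know the least possible dimensions.

The unbounded horizon is essential. On an interval with rational endpoints, a solution of (\ref{eq:chain}) from an algebraic point consists of finitely many computable polynomial pieces over $\Ralg$, so reachability of semi-algebraic sets is decidable there by quantifier elimination.

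Our results do not settle the Continuous Skolem Problem. Integrated square waves give exact access to polynomials in the phases $\theta_i$, whereas sinusoids give polynomials in $\cos2\pi\theta_i$ and $\sin2\pi\theta_i$, and the certificates of Section 2 are equations of the first kind. The results do show that a decision procedure for unbounded time, such as an extension of those in \cite{CG}, cannot apply to sums of periodic inputs in general. It must use properties that sinusoids have and square waves lack.

\end{document}
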